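# Network Confounding with Missing Ties: A Sharp Logarithmic Degree Threshold for Direct and Peer Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study direct and peer effects in one observational network of $n$ units when some ties go unrecorded. A missing tie hides a neighbor's covariates as well as its treatment, so confounding remains after adjustment on the recorded graph. We use the partially linear network model with constant effects, binary treatments, finitely many covariate values, bounded noise and an arbitrary bounded confounding function. Each tie is recorded independently with a known, fixed probability $p$. Overlap holds among the units of degree at most $d$, and all other degrees are unrestricted.

We determine the minimax error for every $d\ge2$, up to a power of $\log n$, and attain it with a linear program. There is a sharp threshold at
$$d^*=\frac{p}{4(1-p)}\log n .$$
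For $d\le(1-\varepsilon)d^*$, both effects can be estimated at a polynomial rate. For $d\ge(1+\varepsilon)d^*$, no estimator of either effect is uniformly consistent.

We also determine what smoothness gains above the threshold. If all degrees are at most $d$ and one neighbor changes the confounding function by at most $\ell$, the minimax error has order $\min\{1,\ell\sqrt{d/\log n}\}$. This holds when $d$ exceeds a large multiple of $\log n$, and $d$ and $1/\ell$ are at most a small power of $n$.

**Keywords:** Causal Inference · Network Confounding · Missing Ties · Minimax Rates

## 1 Introduction

In a social network, the people around an individual affect both whether she takes up a treatment and what happens to her afterwards. Khatami et al. (2024) remove this confounding without specifying its form, by combining graph neural networks with double machine learning. Their method takes every neighborhood as known. Surveys and platform logs rarely meet that standard, and those authors leave the effect of missing ties as an open direction. We ask when unspecified network confounding can still be removed.

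Three features make the question difficult. First, a missing tie corrupts both the exposure and the adjustment set. Second, the analyst cannot tell which neighborhoods are complete, so there are no complete cases to use. Third, a flexible confounding function may react to a single neighbor, so an approximate reconstruction of each neighborhood is not enough.

Much of the work on mismeasured networks assumes a parametric outcome model, a randomized treatment or bounded degrees. We let the degrees grow and find that they decide the answer. With discrete covariates and ties missing independently at a known rate, confounding can be removed up to a degree proportional to $\log n$. We identify the constant of proportionality exactly.

**Contributions.** In the model of Section 3, we prove the following.

1. We find the minimax error of the direct and peer effects at every degree $d\ge2$, up to logarithmic factors. The estimator needs no model for the graph or for treatment assignment, and it tolerates hubs of any size.
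2. We show that uniform consistency is lost at $d^*=p\log n/\{4(1-p)\}$. For the direct effect this remains true with independent treatments, strict positivity and a known propensity function.
3. For stable confounding functions on graphs of maximum degree $d$, we find the minimax error up to constants, for $d$ between a multiple of $\log n$ and a small power of $n$.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 constructs the estimators. Section 5 states the results, Section 6 interprets them, and Section 7 lists their limits. Proofs are in the appendices.

## 2 Related Works

**Adjustment on a known network.** Ogburn et al. (2024), Emmenegger et al. (2025), Leung and Loupos (2022) and Khatami et al. (2024) develop semiparametric inference for one observational network. The last two use graph neural networks for the nuisance functions. All four take the graph as observed.

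**Mismeasured networks.** Chandrasekhar and Lewis (2011) study regressions on sampled networks. Hardy et al. (2019) use a parametric likelihood for spillovers with misclassified ties. Zhang (2020) identifies spillovers nonparametrically from two measurements of the network, with randomized treatment and bounded degrees. A recent preprint (arXiv:2612.17582) shows that a rescaled PC balancing estimator of the indirect effect stays consistent under edge sampling at a known rate. Our subject is the confounding carried by the hidden neighbors.

**Inverting binomial thinning.** The closest mathematics concerns the recovery of a distribution of counts from thinned counts. Zhang et al. (2015) treat degree distributions in this way. Polyanskiy et al. (2017) show that the mass at zero has minimax error $n^{-\frac12\min\{1,p/(1-p)\}}$, up to logarithms. For fixed $d$ our rate has this exponent, and we claim no novelty for its elbow at $p=1/2$.

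Jana et al. (2020) show that the mass at $k$ is estimable at a polynomial rate for $k=o(\log n)$, but not for some $k$ of order $\log n$. Their bounds do not fix the constant at which this change occurs. We borrow three ideas from them: damped Laguerre sequences as perturbations, the change in their size at the turning point, and lower bounds on pairs of consecutive terms.

The causal problem has a further obstacle. A constant effect can be learned from any one well-measured stratum. A hard instance must therefore confound every stratum at once, and its degree distribution cannot be padded to control the likelihood ratio. Lemmas A.2 and C.1 overcome this without loss in the exponent.

Our first estimator uses a spectral cut-off like the one in noisy quantum tomography (Aubry et al., 2009). The second adapts deconvolution kernels from errors-in-variables regression (Fan and Truong, 1993).

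## 3 Causal Inference and Partially Observed Networks

### 3.1 Formal Setup and Assumptions

The units $1,\dots,n$ form a simple undirected graph $\mathcal A$. Unit $i$ has neighbors $\mathbb N_i$, degree $D_i$, treatment $T_i\in\{0,1\}$ and covariate $X_i\in\{1,\dots,q\}$, where $q\ge3$ is fixed. Its exposure is $Z_i=\sum_{j\in\mathbb N_i}T_j$.

The vector $\mathbf K_i\in\mathbb Z_+^q$ counts the neighbors of $i$ with each covariate value. We call $(X_i,\mathbf K_i)$ the *context* of $i$. Outcomes follow the structural equation
$$Y_i=\theta T_i+\alpha Z_i+g(X_i,\mathbf K_i)+\epsilon_i. \tag{1}$$
This is the constant-effect outcome model of Khatami et al. (2024) with discrete covariates. Every symmetric function of the neighbors' covariates is a function of $\mathbf K_i$. In particular, $g$ may be any bounded one-layer graph isomorphism network (Xu et al., 2019).

**Estimand:** The targets are the direct effect $\theta$ and the peer effect $\alpha$. Write $\zeta=(\theta,\alpha)^\top$ and $\mathbf U_i=(T_i,Z_i)^\top$.

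**Assumptions:** Fix $p\in(0,1)$ and $\kappa\in(0,1/100]$.

- **A.1 Exogeneity and boundedness.** Given the graph, covariates and treatments, the $\epsilon_i$ are independent with mean zero. Also $|\epsilon_i|\le2$ and $|\theta|,|\alpha|,|g|\le1$.
- **A.2 Ties missing at random.** Each tie is recorded with known probability $p$, independently of the other ties and of all other variables. The analyst sees the recorded neighborhoods $\tilde{\mathbb N}_i$ and every $(X_i,T_i,Y_i)$.
- **A.3 Overlap at degree $d$.** Let $\mathbf H_i$ be $\mathbf U_i$ minus its average over the units with the same context. With probability at least $1-1/n$,
$$\Sigma_d:=\frac1n\sum_{i:\,D_i\le d}\mathbf H_i\mathbf H_i^\top\succeq\kappa I .$$

The joint law of the graph, covariates and treatments is otherwise arbitrary, and it may be deterministic. Homophily and dependent treatments are therefore allowed. Assumption A.3 forces a positive share of the units to have degree at most $d$, so $d$ acts as a lower quantile of the degrees.

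Let $R_n(d)$ denote either $\inf\sup\mathbb E|\hat\theta-\theta|$ or $\inf\sup\mathbb E|\hat\alpha-\alpha|$. The infimum is over all estimators, and the supremum is over all laws satisfying A.1–A.3. Every statement about $R_n(d)$ applies to both effects. Since $\Sigma_d$ increases with $d$, so does $R_n(d)$.

We call $g$ *$\ell$-stable* if $|g(a,\mathbf k)-g(a,\mathbf k')|\le\ell\|\mathbf k-\mathbf k'\|_1$ for all $a,\mathbf k,\mathbf k'$.

**Example.** Adjustment on the recorded graph fails even at degree one. Let half the units be isolated and let the rest form disjoint pairs. Take a constant covariate, $\zeta=0$, $g=D_i$, and independent treatments with $\Pr(T_i=1)=1/4+D_i/2$. Among units with no recorded tie, a share $u=(1-p)/(2-p)$ has a hidden one. In that group the covariance of treatment and outcome tends to $u(1-u)/2>0$, although the treatment has no effect.

## 4 Method

Neither estimator tries to find the missing ties. Each estimates sums over the true neighborhoods and fits (1) to those sums. Throughout,
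$$\lambda=\frac{1-p}{p},\qquad t=\frac{\log n}{\lambda},\qquad d^*=\frac t4 .$$

### 4.1 Unrestricted confounding

Let $L_k(x)=\sum_r\binom kr(-x)^r/r!$ be the Laguerre polynomials. The functions $\phi_k(x)=e^{-x/2}L_k(x)$ are orthonormal on $(0,\infty)$. Comparing coefficients gives, for every real $\nu$,
$$\sum_j\binom kj\nu^j(1-\nu)^{k-j}L_j(x)=L_k(\nu x). \tag{2}$$
So if $\tilde k\sim\mathrm{Bin}(k,p)$, then $L_{\tilde k}(x/p)$ is unbiased for $L_k(x)$.

The *profile* $\mathbf P_i\in\mathbb Z_+^{2q}$ counts the neighbors of $i$ by covariate and treatment. Let $\tilde{\mathbf P}_i$ be its recorded version, and let $|\cdot|$ denote the sum of coordinates. For a profile $\mathbf z$ with $|\mathbf z|\le d$, define
$$w_{\mathbf z}(\tilde{\mathbf P}_i)=\int_{\mathbf x\ge0,\ |\mathbf x|\le t}\ \prod_{l=1}^{2q}e^{-x_l}L_{z_l}(x_l)\,L_{\tilde P_{il}}(x_l/p)\,d\mathbf x . \tag{3}$$
This signed weight stands in for the unobserved indicator $1\{\mathbf P_i=\mathbf z\}$.

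A *cell* is a triple $u=(a,\tau,\mathbf z)$ of a covariate value, a treatment and a profile with $|\mathbf z|\le d$. Let $\bar Y_i$ be $Y_i$ clipped to $[-d-4,d+4]$, and put
$$\hat N_u=\frac1n\sum_{i:\,X_i=a,\,T_i=\tau}w_{\mathbf z}(\tilde{\mathbf P}_i),\qquad 
\hat S_u=\frac1n\sum_{i:\,X_i=a,\,T_i=\tau}w_{\mathbf z}(\tilde{\mathbf P}_i)\bar Y_i .$$
A cell determines the treatment, exposure and context. It therefore determines the mean $f_u(\zeta,g)$ in (1). The estimator $\hat\zeta$ minimizes
$$\sum_u\big|\hat S_u-\hat N_u f_u(\zeta,g)\big|\quad\text{over }|\theta|,|\alpha|,|g|\le1 . \tag{4}$$
This is a linear program with $O(d^{2q})$ variables.

### 4.2 Stable confounding

For $d\ge d^*$ we use blurred contexts. Let $\omega=\sqrt{d^*/d}$, and let $\psi(\xi)=\sqrt{4\pi/\omega}\,\cos(\pi\xi/\omega)$ for $|\xi|\le\omega/2$, with $\psi=0$ elsewhere. For integer $k$, put
$$J(k)=\Big(\frac1{2\pi}\int\psi(\xi)e^{\mathrm i\xi k}d\xi\Big)^2 .$$
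By Parseval's identity, $J$ is a symmetric probability mass function with variance $\pi^2/\omega^2$. It is the Fourier transform of a positive measure $\varpi$ on $[-\omega,\omega]$ of mass $J(0)\le1$.

For $u=(a,\mathbf c)$ with $\mathbf c\in\{-d,\dots,2d\}^q$, let $\Pi_{iu}=1\{X_i=a\}\prod_{l\le q}J(K_{il}-c_l)$. With the full graph one could minimize
$$Q(\zeta,\gamma)=\frac1n\sum_{i,u}\Pi_{iu}\,(Y_i-\zeta^\top\mathbf U_i-\gamma_u)^2 .$$
The only unobserved terms are $\Pi_{iu}Z_i^r$ for $r=0,1,2$. The observable product
$$F_i(\boldsymbol\xi,v)=\prod_{j\in\tilde{\mathbb N}_i}\Big(1+\frac{e^{\mathrm i\xi_{X_j}+vT_j}-1}{p}\Big)$$
has mean $\exp(\mathrm i\boldsymbol\xi\cdot\mathbf K_i+vZ_i)$ over the recording of ties. Hence
$$1\{X_i=a\}\ \mathrm{Re}\int e^{-\mathrm i\boldsymbol\xi\cdot\mathbf c}\,\partial_v^rF_i(\boldsymbol\xi,0)\,d\varpi^{\otimes q}(\boldsymbol\xi) \tag{5}$$
is unbiased for $\Pi_{iu}Z_i^r$. Substituting (5) into $Q$ gives $\hat Q$. The estimator $\check\zeta$ minimizes $\hat Q$ over $|\theta|,|\alpha|,|\gamma_u|\le1$.

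**Putting Everything Together.** If overlap holds at a degree below $d^*$, compute the weights (3) and solve (4). If degrees are larger but at most $d$, and $g$ is stable, use $\check\zeta$. The second estimator does not need to know $\ell$.

## 5 Theory

Constants depend only on $p,q,\kappa$, and on $\varepsilon$ where it appears. Put $\rho(h)=(1+h)/(1-h)$ and
$$r_n(d)=\inf\big\{\rho(h)^d\,n^{-h/(2\lambda)}:\ 0\le h<1,\ h\le\lambda\big\}.$$
With $h_d=\sqrt{1-d/d^*}$, differentiation gives
$$r_n(d)=\begin{cases}(2p-1)^{-d}\,n^{-1/2}, & d\le(1-\lambda^2)d^*,\\[2pt] \rho(h_d)^d\,n^{-h_d/(2\lambda)}, & (1-\lambda^2)d^*<d<d^*,\\[2pt] 1, & d\ge d^* .\end{cases}$$
The first case occurs only when $p>1/2$.

**Theorem 5.1 (Minimax rate).** *Under A.1–A.3, for all large $n$ and every $d\ge2$,*
$$c\,(\log n)^{-9/2}\,r_n(d)\ \le\ R_n(d)\ \le\ C\,(\log n)^{4q+2}\,r_n(d).$$
*The estimator $\hat\zeta$ attains the upper bound.*

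The logarithmic slack would still allow slow consistency above $d^*$. The next theorem excludes it.

**Theorem 5.2 (Sharp threshold).** *Under A.1–A.3, fix $\varepsilon\in(0,1)$. For all large $n$:*

1. *If $d\le(1-\varepsilon)d^*$, then $R_n(d)\le n^{-c}$.*
2. *If $d\ge(1+\varepsilon)d^*$, then $R_n(d)\ge1/40$. If $g$ is also required to be $\ell$-stable, with $0<\ell\le1$, the minimax error is at least $\ell/40$.*

For the last result, let $R_n(d,\ell)$ be the minimax error over the laws that satisfy A.1–A.3, have an $\ell$-stable $g$, and have maximum degree at most $d$ with probability at least $1-1/n$.

**Theorem 5.3 (Above the threshold).** *Let $c_0=1/(4q+16)$. There is a constant $C_0$ such that, for all large $n$, $C_0\log n\le d\le n^{c_0}$ and $n^{-c_0}\le\ell\le1$,*
$$c\min\Big\{1,\ \ell\sqrt{d/\log n}\Big\}\ \le\ R_n(d,\ell)\ \le\ C\min\Big\{1,\ \ell\sqrt{d/\log n}\Big\}.$$
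*The estimator $\check\zeta$ attains the upper bound.*

**Remark 5.4 (The hard instances).** Each lower bound compares two laws with the same distribution of graph, covariates and treatments. Knowing the degree distribution and the propensity function therefore does not help. In Theorems 5.1 and 5.2, these graphs have maximum degree $O(\log^3n)$ with high probability.

For $\theta$, the treatments are independent given the graph, and each propensity is a function of the context with values in $[1/4,3/4]$. For $\alpha$, the instances use more of the freedom in A.3. Some units are never treated, and some propensities depend on a neighbor's degree.

## 6 Analysis of the Threshold

**Sample size.** Doubling $d^*$ requires squaring $n$. The table gives $d^*$ at the size of the village survey used by Khatami et al. (2024) and at the size of a large platform. The theorems are asymptotic, so the numbers indicate scale only.

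| | $p=0.5$ | $p=0.8$ | $p=0.9$ | $p=0.95$ |
|---|---|---|---|---|
| $n=16{,}995$ | 2.4 | 9.7 | 21.9 | 46.3 |
| $n=10^9$ | 5.2 | 20.7 | 46.6 | 98.4 |

**Form of aggregation.** A Lipschitz function of the raw counts $\mathbf K_i$ has $\ell$ of order one. Dividing the counts by $\sqrt d$ or by $d$ gives $\ell$ of order $d^{-1/2}$ or $d^{-1}$. In the range of Theorem 5.3, these three classes have minimax errors of order $1$, $(\log n)^{-1/2}$ and $(d\log n)^{-1/2}$. Confounding through unnormalized sums is thus the most vulnerable to missing ties.

**Survey design.** Suppose each unit also reports its true degree. Replace (3) by the unbiased weight $p^{-|\mathbf z|}1\{\tilde{\mathbf P}_i=\mathbf z,\ D_i=|\mathbf z|\}$, whose second moment is at most $p^{-d}$. The proof in Appendix B then gives a polynomial rate for $d\le(1-\varepsilon)\log n/\log(1/p)$. Since $\log(1/p)<\lambda$, this one survey question more than quadruples the usable range of degrees.

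## 7 Conclusions and Broader Impacts

In the model studied here, unspecified network confounding can be removed despite missing ties when overlap holds below degree $d^*$. Above that degree it cannot be removed uniformly. Stability then reduces the error, but the sample size contributes only a factor $\sqrt{\log n}$.

The results have several limits. The upper bounds need discrete covariates, constant effects and ties missing independently at a known rate. The constant in $d^*$ refers to the class in which some units may have degree above $d$. Theorem 5.3 places no smoothness on the propensity. We have not shown that the peer effect is equally hard when every unit has a one-hop propensity bounded away from 0 and 1.

For program evaluation, the results suggest that measuring neighborhoods more completely can be worth far more than enrolling more people.

## A Estimates for Laguerre Functions

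Besides orthonormality, we use three classical facts (Szegő, 1975, §§5.1 and 7.21). For $x\ge0$ and $|z|<1$,
$$|\phi_k(x)|\le1,\qquad (k+1)\phi_{k+1}=(2k+1-x)\phi_k-k\phi_{k-1},\qquad \sum_k\phi_k(x)z^k=\frac{e^{x/2-x/(1-z)}}{1-z}.$$

Define the envelope
$$E_k(x)=\inf_{0\le h<1}\rho(h)^ke^{-hx/2}.$$
It is nondecreasing in $k$ and nonincreasing in $x$. It equals 1 when $k\ge x/4$. For $1\le k\le x/4$, the infimum is attained at $h=\sqrt{1-4k/x}$.

**Lemma A.1.**

(a) *For $x\ge0$ and $k\ge0$, $|\phi_k(x)|\le E_k(x)$.*

(b) *For $x\ge4$ and $0\le k\le x/4$, $|\phi_k(x)|\ge E_{k+1}(x)/(ex)$.*

(c) *For $x\ge4$ and $k\ge0$, $|\phi_k(x)|+|\phi_{k+1}(x)|\ge E_k(x)/\{ex(k+1)\}$.*

*Proof.* (a) Apply (2) with $\nu=1/(1-h)$ at the point $(1-h)x$. The absolute values of the coefficients sum to $(2\nu-1)^k=\rho(h)^k$. Each $|L_j((1-h)x)|$ is at most $e^{(1-h)x/2}$. Multiply by $e^{-x/2}$ and minimize over $h$.

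(b) For $1\le k\le x/4$, put $\sigma_k=\rho(\sqrt{1-4k/x})$. This sequence decreases and satisfies $\sigma_k+1/\sigma_k=x/k-2$.

Let $G_k=(-1)^kL_k(x)$. We claim that $G_k/G_{k-1}\ge\sigma_k$. For $k=1$ the ratio is $x-1\ge\sigma_1$. If the claim holds at $k$ and $k+1\le x/4$, the recurrence gives
$$\frac{G_{k+1}}{G_k}\ge\frac{x-2k-1-k/\sigma_k}{k+1}\ge\frac{x}{k+1}-2-\frac1{\sigma_{k+1}}=\sigma_{k+1}.$$

Using the minimizer for $E_k$ in $E_{k+1}$ gives $E_{k+1}\le\sigma_kE_k$. The choice $h=1-2/x$ gives $E_1\le ex\,e^{-x/2}$. Hence
$$E_{k+1}\le E_1\sigma_1\cdots\sigma_k\le ex\,e^{-x/2}G_k=ex|\phi_k| .$$

(c) Put $V_k=k(\phi_k-\phi_{k-1})$ and $W_k=V_k^2+xk\phi_k\phi_{k-1}$, with $V_0=W_0=0$. The recurrence says $V_{k+1}=V_k-x\phi_k$. Substitution gives
$$W_k=V_kV_{k+1}+xk\phi_k^2,\qquad W_{k+1}=V_kV_{k+1}+x(k+1)\phi_k^2 .$$
So $W_{k+1}=x\sum_{i\le k}\phi_i^2$. From its definition and $x\ge4$, we also have $W_{k+1}\le x(k+1)^2(|\phi_k|+|\phi_{k+1}|)^2$. Finally, (b) at $i=\min\{k,\lfloor x/4\rfloor\}$ gives $|\phi_i|\ge E_k/(ex)$. Combining the three statements proves (c). ∎

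Let $B(k,j)=\binom kjp^j(1-p)^{k-j}$. For a summable sequence $v$, its thinning is $(\mathsf Bv)_j=\sum_kB(k,j)v_k$. The next lemma measures a thinned Laguerre sequence against the thinning of its own absolute value.

**Lemma A.2.** *Let $x\ge4$, $0<\eta\le p/4$, $\beta=1/(1+\eta)$ and $\Delta_k=\beta^k\phi_k(x)$. With $\lambda_\eta=(1-p)/(p+\eta)$,*
$$\sum_j\frac{(\mathsf B\Delta)_j^2}{(\mathsf B|\Delta|)_j}\le C\,x\,\eta^{-3}e^{-\lambda_\eta x}.$$

*Proof.* Thinning replaces $z$ by $1-p+pz$ in a generating function. We have $1-\beta(1-p+pz)=\varrho(1-\beta'z)$, where $\varrho=(p+\eta)/(1+\eta)\in[p,1]$ and $\beta'=p/(p+\eta)$. Therefore
$$(\mathsf B\Delta)_j=\varrho^{-1}e^{-\lambda_\eta x/2}\,\beta'^j\,\phi_j(x/\varrho).$$

Fix $j$ and let $k=\max\{\lceil j/p\rceil-1,0\}$. Then $j\le k\le j/p$, and $j=\lfloor(k+1)p\rfloor$ is a mode of $\mathrm{Bin}(k,p)$. Hence $B(k,j)\ge1/(k+1)$ and $B(k+1,j)\ge(1-p)/(k+1)$. Lemma A.1(c) gives
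$$(\mathsf B|\Delta|)_j\ge\frac{(1-p)\,\beta^{k+1}E_k(x)}{ex(k+1)^2}.$$

By Lemma A.1(a) and $|\phi_j|\le1$, we have $\phi_j(x/\varrho)^2\le E_j(x/\varrho)\le E_k(x)$. The envelope cancels, and the $j$th term of the sum is at most
$$C\,x\,e^{-\lambda_\eta x}(j+1)^2\,(\beta'^2\beta^{-1/p})^j .$$
With $y=\eta/p\le1/4$, we have $\beta'^2\beta^{-1/p}\le e^y(1+y)^{-2}\le e^{-y/2}$. Summing over $j$ finishes the proof. ∎

## B Proof of the Upper Bounds in Theorems 5.1 and 5.2

In the remaining appendices, $n$ is large.

**A variance bound.** Condition on everything except the recording of ties. If each $\Phi_i$ depends only on the ties at $i$, then
$$\mathrm{Var}\Big(\sum_i\Phi_i\Big)\le2\sum_i\mathrm{Var}(\Phi_i). \tag{6}$$
Indeed, expand each $\Phi_i$ in the orthogonal products of centered recording indicators. A nonempty set of ties appears in the expansions of at most two units, and $(a+b)^2\le2a^2+2b^2$.

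**The weights.** If $d\ge d^*$, then $r_n(d)=1$ and the bound is trivial. Let $d<d^*$. Take the minimizing $h$ in $r_n(d)$, and raise it to $1/t$ if it is smaller. Since $\rho(1/t)^d\le e$, we have
$$1/t\le h\le\lambda,\qquad \rho(h)^de^{-ht/2}\le e\,r_n(d).$$

The coordinates of $\tilde{\mathbf P}_i$ are independent binomials. By (2) and orthonormality,
$$\mathbb E\,w_{\mathbf z}(\tilde{\mathbf P}_i)=1\{\mathbf P_i=\mathbf z\}-\int_{\mathbf x\ge0,\ |\mathbf x|>t}\prod_l\phi_{z_l}(x_l)\phi_{P_{il}}(x_l)\,d\mathbf x .$$
By Lemma A.1(a), the integrand is at most $\rho(h)^de^{-h|\mathbf x|/2}$ in absolute value. As $h\ge1/t$, the bias is at most $Ct^{2q}r_n(d)$, whatever the degree of $i$.

The integrand in (3) is at most $\rho(h)^de^{(\lambda-h)|\mathbf x|/2}$ in absolute value. As $e^{\lambda t/2}=\sqrt n$, this gives $|w_{\mathbf z}|\le C\sqrt n\,t^{2q}r_n(d)$.

**The cells.** Let $N_u$ be the true share of units in cell $u$, and let $f_u^0$ be the true mean. Clipping does not change outcomes with $D_i\le d$. The noise contributes $O(n^{-1/2})$ to each cell, and $n^{-1/2}\le r_n(d)$. With (6), we obtain
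$$\mathbb E|\hat N_u-N_u|\le Ct^{2q}r_n(d),\qquad \mathbb E|\hat S_u-N_uf_u^0|\le Ct^{2q+1}r_n(d).$$
There are $O(t^{2q})$ cells. Hence
$$\mathcal E=\sum_u\big\{|\hat S_u-N_uf_u^0|+(d+2)|\hat N_u-N_u|\big\}$$
has mean at most $Ct^{4q+1}r_n(d)$.

**The effects.** Every feasible $f_u$ is bounded by $d+2$. So the objective (4) is uniformly within $\mathcal E$ of $\sum_uN_u|f_u-f_u^0|$. Its minimizer satisfies $\sum_uN_u|\hat f_u-f_u^0|\le2\mathcal E$.

The $\mathbf H_i$ sum to zero within each context. Writing $u(i)$ for the cell of unit $i$, we get
$$\Sigma_d(\hat\zeta-\zeta)=\frac1n\sum_{i:\,D_i\le d}\mathbf H_i\,(\hat f_{u(i)}-f^0_{u(i)}).$$
On the event in A.3, this gives $\|\hat\zeta-\zeta\|\le2(d+1)\mathcal E/\kappa$. The complementary event adds $O(1/n)$ to the risk. This proves the upper bound in Theorem 5.1.

For Theorem 5.2(1), fix a small $h>0$ with $(1-\varepsilon)\log\rho(h)<2h$. Then
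$$\log r_n(d)\le\frac t4\big\{(1-\varepsilon)\log\rho(h)-2h\big\}\le-c\log n .\qquad∎$$

## C Proof of the Lower Bounds in Theorems 5.1 and 5.2

### C.1 From a signed sequence to two networks

**Lemma C.1.** *Let $2\le d\le n^{1/20}$, $\log n\le k_0\le\sqrt n$ and $\delta>0$. Let $\mu$ be a probability distribution on $\mathbb Z_+$ with*
$$\mu\{1,\dots,d-1\}\ge\tfrac12,\qquad\mu\{k>k_0\}\le n^{-3}.$$
*Let $b$ be a sequence with $2\delta\le|b_k|\le1/4$ on the support of $\mu$, and suppose*
$$\sum_j\frac{(\mathsf B(\mu b))_j^2}{(\mathsf B\mu)_j}\le\frac1{8n}. \tag{7}$$
*Then, for each effect, there are two laws satisfying A.1–A.3 such that every estimator has risk at least $\delta/2$ under one of them. Under both laws, the maximum degree is at most $50k_0$ with probability at least $1-1/n$.*

*Proof.* **Step 1: one unit.** On the support of $\mu$, put
$$\gamma_k=\tfrac12\,\mathrm{sign}(b_k)\Big(|b_k|+\sqrt{b_k^2+4\delta^2}\Big).$$
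Then $\gamma_k-\delta^2/\gamma_k=b_k$ and $2\delta\le|\gamma_k|\le\frac32|b_k|$. Off the support, $\gamma_k$ may take any value in $[-3/8,3/8]$.

Draw $K\sim\mu$, then a sign $S$ with $\Pr(S=\pm1\mid K)=(1\mp\delta/\gamma_K)/2$. These probabilities lie in $[1/4,3/4]$. Draw $Y\in\{\pm1\}$ with conditional mean $0$ under hypothesis 0 and $\gamma_K+\delta S$ under hypothesis 1. Let $\tilde K\sim\mathrm{Bin}(K,p)$.

For both signs, $(1\mp\delta/\gamma_k)(\gamma_k\pm\delta)=b_k$. So the probability of $\{\tilde K=j,S=\pm1,Y=y\}$ differs between the hypotheses by $y\,(\mathsf B(\mu b))_j/4$. Under hypothesis 0 it is at least $(\mathsf B\mu)_j/8$. By (7), the $\chi^2$ divergence between the two laws of $(\tilde K,S,Y)$ is at most $1/(4n)$.

By Pinsker's inequality, $n$ independent copies are within $8^{-1/2}$ in total variation. We now condition every copy on $K\le k_0$. This adds at most $2n^{-2}$, so the distance stays below $1/2$.

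**Step 2: the direct effect.** Form pools $\mathbb V_1,\mathbb V_2,\mathbb V_3$ of size $\lfloor n/10\rfloor$, with covariates 1, 2, 3. The remaining units form $\mathbb V_0$ and have covariate 1. Give each unit an independent copy $(K_i,S_i,Y_i)$ and set $T_i=(S_i+1)/2$.

A unit with covariate $a$ forms ties to a uniformly random set of $K_i$ members of $\mathbb V_{a+1}$, where $3+1$ is read as 1. No tie is formed twice. Moreover, $K_i$ is exactly the number of neighbors of $i$ with covariate $a+1$. So (1) holds under both hypotheses:

- under hypothesis 0, with $\zeta=0$ and $g=0$;
- under hypothesis 1, with $\zeta=(2\delta,0)^\top$ and $g(a,\mathbf k)=\gamma_{k_{a+1}}-\delta$.

**Step 3: the peer effect.** Take $\lfloor n/3\rfloor$ egos with covariate 1 and as many partners with covariate 2. The remaining units are anchors with covariate 3. Ego $i$ receives a copy $(K_i,S_i,Y_i)$. It is tied to its own partner and to $K_i$ uniformly chosen anchors.

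The partner of ego $i$ has treatment $(S_i+1)/2$. Egos and anchors are untreated, so only egos can have nonzero exposure. The outcomes of partners and anchors are independent fair signs. Again (1) holds:

- under hypothesis 0, with $\zeta=0$ and $g=0$;
- under hypothesis 1, with $\zeta=(0,2\delta)^\top$, $g(1,\mathbf k)=\gamma_{k_3}-\delta$, and $g=0$ for the other covariates.

**Step 4: testing.** In both constructions, the recorded part of a unit's chosen set is uniform given its size $\tilde K_i$. The data can therefore be simulated from the triples $(\tilde K_i,S_i,Y_i)$ without knowing the hypothesis. Their laws are within $1/2$ in total variation, while the target differs by $2\delta$. Le Cam's two-point bound gives risk at least $\delta/2$.

**Step 5: overlap.** For a unit vector $\mathbf v$,
$$\mathbf v^\top\Sigma_d\mathbf v=\min_{|f|\le2d}\ \frac1n\sum_{i:\,D_i\le d}\{\mathbf v^\top\mathbf U_i-f(X_i,\mathbf K_i)\}^2 .$$
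Dropping units only lowers the sum.

In Step 2, keep the units of $\mathbb V_0$ with $1\le K_i\le d-1$. Condition on the treatments in $\mathbb V_2$. Their mean lies in $[1/5,4/5]$ except with exponentially small probability. The triples $(K_i,T_i,Z_i)$ for $i\in\mathbb V_0$ are then i.i.d. Given $K_i\ge1$, the treatment $T_i$ and the hypergeometric variable $Z_i$ are independent, and each has variance at least $4/25$.

In Step 3, keep all partners and the egos with $K_i\le d-1$. Partners have $\mathbf U_i=(T_i,0)^\top$ and egos have $\mathbf U_i=(0,Z_i)^\top$. The nonzero coordinate has variance at least $3/16$ given the context.

In both cases, the kept sum has mean at least $0.03$ for every $\mathbf v$ and $f$. It is a linear combination, with coefficients $O(d^2)$, of $O(d)$ averages of independent variables bounded by $d^2$. By Hoeffding's inequality, all these averages are within $n^{-1/4}$ of their means with probability $1-o(1/n)$. The total error is then $O(d^3n^{-1/4})=o(1)$, uniformly in $\mathbf v$ and $f$. This gives A.3.

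**Step 6: degrees.** A unit chooses at most $k_0$ neighbors at random. The number of times it is chosen is a sum of independent indicators with mean at most $11k_0$. By a Chernoff bound, that number exceeds $44k_0$ with probability at most $(e/4)^{44k_0}\le n^{-2}$. A union bound finishes the proof. ∎

### C.2 Choosing the sequence

Take $\Delta$ from Lemma A.2. Put $m=\sum_k|\Delta_k|$ and $m'=\sum_{k=1}^{d-1}|\Delta_k|$. For $0<s\le1/8$, define
$$\mu_k=\frac{|\Delta_k|}2\Big(\frac1m+\frac{1\{1\le k\le d-1\}}{m'}\Big),\qquad b_k=\frac{s\Delta_k}{m\mu_k},\qquad\delta=\frac{sm'}{2m}.$$
Then $\mu\{1,\dots,d-1\}\ge1/2$, and $2\delta\le|b_k|\le2s$ on the support of $\mu$.

Since $\mu\ge|\Delta|/(2m)$, Lemma A.2 bounds the left side of (7) by
$$C\,s^2x\,\eta^{-3}m^{-1}e^{-\lambda_\eta x}. \tag{8}$$
Lemma A.1(b), applied at $k=\lfloor x/4\rfloor$ and at $k=\min\{d-1,\lfloor x/4\rfloor\}$, gives
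$$\frac{\beta^{x/4}}{ex}\le m\le\frac1{1-\beta},\qquad m'\ge\frac{\beta^{x/4}E_d(x)}{ex}. \tag{9}$$

In both applications below, $d\le t$, $x\le2t$ and $\eta\ge1/t$. Since $|\Delta_k|\le\beta^k$, the tail condition of Lemma C.1 then holds with $k_0=t^3$.

**Lower bound in Theorem 5.1.** By monotonicity we may assume $d\le t$. Take $\eta=1/t$ and $x\in[4,t]$. Then $\lambda_\eta x\ge\lambda x-C$ and $\beta^{x/4}\ge e^{-1/4}$. So (8) is at most $Cs^2t^5e^{-\lambda x}$.

Choose $s=c\,t^{-5/2}e^{\lambda x/2}n^{-1/2}$ with $c$ small. Then (7) holds, and $s\le1/8$ because $x\le t$. Lemma C.1 and (9) give
$$R_n(d)\ge c\,t^{-9/2}\,E_d(x)\,e^{\lambda x/2}\,n^{-1/2}.$$

If $d\le(1-\lambda^2)d^*$, take $x=4d/(1-\lambda^2)$. The minimizer in $E_d(x)$ is then $h=\lambda$. Otherwise take $x=t$, for which the minimizer is at most $\lambda$. In either case $E_d(x)e^{\lambda x/2}n^{-1/2}=r_n(d)$. ∎

**Proof of Theorem 5.2(2).** By monotonicity we may assume $d=\lceil(1+\varepsilon)d^*\rceil$. Take $x=(1+\varepsilon/2)t$. Fix a constant $\eta\le p/4$ so small that
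$$(1+\varepsilon/2)(\lambda_\eta-\eta/4)>\lambda .$$
By (9), the bound (8) is at most $Cx^2e^{-(\lambda_\eta-\eta/4)x}=o(1/n)$. So (7) holds for every $s\le1/8$.

Since $d-x/4\ge\varepsilon t/8$,
$$\frac{m-m'}m\le ex\,\beta^{-x/4}\Big(e^{-x/2}+\frac{\beta^d}{1-\beta}\Big)\longrightarrow0 .$$
Take $s=\ell/8$, and set $\gamma_k=0$ off the support. Then $|\gamma_k|\le3\ell/8$ for all $k$, so $g$ is $\ell$-stable. For large $n$ we have $\delta\ge\ell/20$, so the risk is at least $\ell/40$. The case $\ell=1$ gives $R_n(d)\ge1/40$. ∎

## D Proof of Theorem 5.3

**Upper bound.** Take $C_0$ large enough that $d\ge d^*$. Condition on a graph, covariates and treatments with maximum degree at most $d$ and $\Sigma_d\succeq\kappa I$. The other configurations add $O(1/n)$ to the risk. Write $\zeta_0$ for the true effects.

With $z=e^{\mathrm i\xi_{X_j}+vT_j}$, neighbor $j$ contributes an independent factor to $F_i$ whose second absolute moment is $|z|^2+\lambda|z-1|^2$. For complex $v$ with $|v|=1/d$, and for $\boldsymbol\xi\in[-\omega,\omega]^q$, this gives
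$$\mathbb E|F_i(\boldsymbol\xi,v)|^2\le e^2\exp\{\lambda d(\omega+1/d)^2\}\le Ce^{2\lambda d^*}=C\sqrt n .$$
By Cauchy's formula, the estimator (5) has $L^2$ norm at most $Cd^rn^{1/4}$.

In $Q$, each term $\Pi_{iu}Z_i^r$ is multiplied by observed factors of size $O(d^{2-r})$ and by bounded functions of the parameters. There are $O(d^q)$ values of $u$. So (6) gives
$$\mathbb E\sup|\hat Q-Q|\le Cd^{q+2}n^{-1/4}.$$

Let $\bar Q$ be $Q$ with $Y_i-\epsilon_i$ in place of $Y_i$. Then $Q-\bar Q$ is the sum of a term free of the parameters and a cross term that is linear in the noise. The supremum of the cross term has mean $O(d^{q+1}n^{-1/2})$. Hence the minimizer $(\check\zeta,\check\gamma)$ of $\hat Q$ satisfies
$$\bar Q(\check\zeta,\check\gamma)\le\min\bar Q+\mathcal E,\qquad\mathbb E\,\mathcal E\le Cd^{q+2}n^{-1/4}.$$

Put $\gamma^0_{(a,\mathbf c)}=g(a,\mathbf c_+)$, where $\mathbf c_+$ is the coordinatewise positive part. Stability and the variance of $J$ give $\bar Q(\zeta_0,\gamma^0)\le(q\pi\ell/\omega)^2$. By the triangle inequality,
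$$\frac1n\sum_{i,u}\Pi_{iu}\{(\check\zeta-\zeta_0)^\top\mathbf U_i+\check\gamma_u-\gamma_u^0\}^2\le4(q\pi\ell/\omega)^2+2\mathcal E .$$

The weight $\Pi_{iu}$ depends on $i$ only through its context. Centering within contexts therefore bounds the left side below by
$$\frac1n\sum_i\Big(\sum_u\Pi_{iu}\Big)\{(\check\zeta-\zeta_0)^\top\mathbf H_i\}^2 .$$
By Chebyshev's inequality, $\sum_u\Pi_{iu}\ge1-q\pi^2/(\omega d)^2\ge1/2$. The last display is thus at least $\frac\kappa2\|\check\zeta-\zeta_0\|^2$, and
$$\mathbb E\|\check\zeta-\zeta_0\|\le C\big(\ell/\omega+d^{(q+2)/2}n^{-1/8}\big).$$
The second term in parentheses is at most $n^{-c_0}\le\ell/\omega$. The error is also bounded by a constant. Since $1/\omega=\sqrt{4\lambda d/\log n}$, the upper bound follows.

**Lower bound.** Put
$$\Lambda=\frac d{100},\qquad M=\Big\lfloor\sqrt{(1-p)\Lambda/(2\log n)}\Big\rfloor,\qquad s=\min\{1/4,\ \ell M/3\}.$$
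For large $C_0$, we have $M\ge1$. Let $\mu$ be the Poisson$(\Lambda)$ law conditioned on the multiples of $M$. On its support, set $b_k=s(-1)^{k/M}$, and take $\delta=s/2$.

The thinning of the sequence $\mathrm{Poi}(\Lambda)_k\,e^{\mathrm i\xi k}$ is
$$\mathrm{Poi}(p\Lambda)_j\;e^{\mathrm i\xi j}\exp\{(1-p)\Lambda(e^{\mathrm i\xi}-1)\}.$$
If $\xi$ is at distance at least $\pi/M$ from $2\pi\mathbb Z$, then $1-\cos\xi\ge2/M^2$. The thinned sequence then has $\ell^1$ norm at most $n^{-4}$.

Now use the two expansions
$$1\{M\mid k\}=\frac1M\sum_{r=0}^{M-1}e^{2\pi\mathrm irk/M},\qquad 1\{M\mid k\}(-1)^{k/M}=\frac1M\sum_{r=0}^{M-1}e^{\pi\mathrm i(2r+1)k/M}.$$
Thinning preserves sums, so the first shows that the conditioning event has probability at least $1/M-n^{-4}\ge1/(2M)$. The second then gives $\|\mathsf B(\mu b)\|_1\le2Mn^{-4}$. Since $|\mathsf B(\mu b)|\le\mathsf B\mu$, condition (7) holds.

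For large $C_0$, Poisson tail bounds give the remaining conditions of Lemma C.1 with $k_0=2\Lambda$. The degree bound in that lemma is then $50k_0=d$.

Between multiples of $M$, define $\gamma_k$ by linear interpolation. Since $|\gamma_k|\le3s/2$, the slope is at most $3s/M\le\ell$, so $g$ is $\ell$-stable. Lemma C.1 gives
$$R_n(d,\ell)\ge s/4\ge c\min\{1,\ \ell\sqrt{d/\log n}\}.\qquad∎$$
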